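\documentclass[12pt]{article}
\usepackage{amsmath, amsthm, amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\al}{\alpha}
\newcommand{\bal}{\boldsymbol{\alpha}}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb R}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\LL}{\widehat L}

\begin{document}

\title{Minimising Skew Bisubmodular Functions\\ without Knowing the Skew}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huber and Krokhin proved that, for each fixed $\al\in(0,1]$, an $\al$-bisubmodular function of $n$ variables given by an oracle can be minimised in polynomial time. We give one deterministic strongly polynomial algorithm that does this for all $\al$ at once, without being told $\al$. It makes $O(n^4\log n)$ oracle calls, and only $O(n^2\log n)$ if the first $O(\log n)$ bits of $\al$ are supplied. We also obtain the bound $O(n^2\log n)$ when every variable has its own known parameter. In that setting, knowing the parameters to within $\Theta(n^{-2})$ is enough for a strongly polynomial algorithm, whereas knowing them to within a constant leaves a problem that needs exponentially many oracle calls.
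\end{abstract}

\section{Introduction}
Many problems in combinatorial optimisation ask for a minimiser of a function $f:D^n\to\QQ$, where $D$ is finite and $f$ is accessible only through an oracle returning its values. When a single polynomial-time algorithm solves this problem for all members of a class, the class is called {\em oracle-tractable}. The classical examples are the submodular functions \cite{GLS,Lovasz}, with $|D|=2$, and the bisubmodular functions \cite{Qi}, with $|D|=3$.

Skew bisubmodular functions arose in the classification of finite-valued constraint satisfaction problems on three labels by Huber, Krokhin and Powell \cite{HKP}. Besides submodularity, the source of tractability in that classification is $\al$-bisubmodularity {\em for some} $\al\in(0,1]$. Huber and Krokhin \cite{HK} established oracle tractability for each {\em fixed} $\al$ by means of a Lov\'asz extension. Fujishige, Tanigawa and Yoshida \cite{FTY} allowed the parameter to vary with the coordinate. For this larger family Fujishige and Tanigawa \cite{FT} found combinatorial weakly and strongly polynomial algorithms, following those for the bisubmodular case \cite{FI,MF}.

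All of these algorithms compute with the exact parameters, and one cannot simply substitute nearby values. For instance, the function $x_1-x_2$ on $\{-\al,0,1\}^2$ is skew bisubmodular with parameter $\al$ and with no other. So there is a continuum of pairwise incomparable classes, and a Lov\'asz extension built from a slightly wrong parameter need not be convex. Here we show that the union of all these classes is nevertheless oracle-tractable, in strongly polynomial time. We also show that the corresponding statement for coordinate-dependent parameters is false.

When the parameters are known, we reduce the number of oracle calls to $O(n^2\log n)$, with an absolute implied constant. To our knowledge this is new even for bisubmodular functions. There the best previous bound for a strongly polynomial algorithm is $O(n^3\log\log n/\log n)$, which comes from Jiang's method for convex functions with integral minimisers \cite{Jiang}.

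The closest recent work is that of Ene and Nguyen \cite{EN}, who achieve $O(n^2\log n)$ calls in strongly polynomial time for submodular functions. Like them, we run a cutting plane method without restarting it when variables are identified. The idea of deducing such identifications from approximate information goes back to \cite{IFF,LSW}. Our analysis uses no implication graph and no dual certificate. Instead we choose the query points so that every cut leaves a fixed cube around the minimiser intact, and it is this slack that allows the parameters to be uncertain.

\subsection{Notation and Definitions}
Let $D=\{-1,0,1\}$ and $[n]=\{1,\dots,n\}$. Each $i\in[n]$ has two {\em literals} $i^+$ and $i^-$. The set of all literals is $L$, and $\bar a$ is the literal opposite to $a$. A subset of $L$ is {\em consistent} if it contains no two opposite literals. We identify $x\in D^n$ with the consistent set $\{i^+\mid x_i=1\}\cup\{i^-\mid x_i=-1\}$.

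For consistent $X$ and $Y$, obtain $X\vee_0Y$ from $X\cup Y$ by deleting both members of every opposite pair, and $X\vee_1Y$ by deleting only the negative member of every such pair.

\begin{definition}[\cite{HKP}]\label{def:scalar}
Let $\al\in(0,1]$. A function $f:D^n\to\RR$ is {\em $\al$-bisubmodular} if all consistent $X,Y$ satisfy
\begin{equation}\label{eq:def}
f(X\cap Y)+\al f(X\vee_0Y)+(1-\al)f(X\vee_1Y)\le f(X)+f(Y).
\end{equation}
\end{definition}

For $a,\bar a\notin X$ we write $\partial_af(X):=f(X\cup\{a\})-f(X)$.

\begin{definition}\label{def:vector}
Let $\bal=(\al_1,\dots,\al_n)\in(0,1]^n$. A function $f:D^n\to\RR$ is {\em $\bal$-bisubmodular} if all consistent $X,Y$ satisfy
\begin{align}
\partial_af(X)&\ge\partial_af(Y)&&\text{whenever }X\subseteq Y\text{ and }a,\bar a\notin Y,\label{eq:sub}\\
\al_i\,\partial_{i^+}f(X)+\partial_{i^-}f(X)&\ge0&&\text{whenever }i^+,i^-\notin X.\label{eq:mon}
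\end{align}
\end{definition}

Applying \eqref{eq:def} to the pair $X\cup\{a\},Y$ and to the pair $X\cup\{i^+\},X\cup\{i^-\}$ shows that an $\al$-bisubmodular function is $(\al,\dots,\al)$-bisubmodular. Up to rescaling and reflecting coordinates, the generalised skew bisubmodular functions of \cite{FTY} are those with a convex Lov\'asz extension on a box $\prod_i[-\al_i,1]$. Definition~\ref{def:vector} describes the same functions; see the remark after Lemma~\ref{lem:chain}.

An algorithm is {\em strongly polynomial} if its number of oracle calls, arithmetic operations and comparisons is polynomial in $n$, and the numbers it computes have length polynomial in $n$ and in the lengths of the numbers it receives.

\subsection{Results}
Throughout the paper we put
$$\eta:=\frac1{1600\,n^2}.$$

\begin{theorem}\label{thm:main}
There is a deterministic strongly polynomial algorithm which, given only $n$ and an oracle for a function $f:D^n\to\QQ$ that is $\al$-bisubmodular for some unknown real $\al\in(0,1]$, finds a minimiser of $f$ with $O(n^4\log n)$ oracle calls. If a rational $\hat\al$ with $|\hat\al-\al|\le\eta/4$ is also given, then $O(n^2\log n)$ calls suffice.
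\end{theorem}
\begin{proof}
Proposition~\ref{prop:approx} below, with $k=1$, provides a strongly polynomial procedure that takes a multiple $\beta\in[0,1]$ of $\eta/2$ and always stops after $O(n^2\log n)$ calls. If $\beta\le\al\le\beta+\eta$, one of the points it evaluates is a minimiser. Run it for $\beta=0,\eta,2\eta,\dots,1-\eta$ and return the best point seen. If $\hat\al$ is given, it is enough to use the single value $\beta$ obtained by rounding $\max\{0,\hat\al-\eta/4\}$ down to a multiple of $\eta/2$.
\end{proof}

This algorithm only adds, subtracts and compares values of $f$, so it applies equally to real-valued functions. The next theorem deals with coordinate-dependent parameters.

\begin{theorem}\label{thm:vector}
The following hold for the minimisation of $\bal$-bisubmodular functions $f:D^n\to\QQ$ given by an oracle.
\begin{enumerate}
\item[(i)] If $\bal$ is rational and given, a deterministic strongly polynomial algorithm finds a minimiser with $O(n^2\log n)$ calls.
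\item[(ii)] If each $\al_i$ is given up to an additive error of $\eta/4$, a deterministic strongly polynomial algorithm finds a minimiser with $O(n^4\log n)$ calls.
\item[(iii)] Let $\delta\in(0,1)$ be rational. If it is known only that $\bal\in\{1-\delta,1\}^n$, every randomised algorithm with success probability at least $\frac12$ needs at least $\frac12\exp(\delta^2n/450)-2$ calls in the worst case.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) is Proposition~\ref{prop:exact}. Part (ii) follows from Proposition~\ref{prop:approx} with $k=n$, after rounding each estimate as in the preceding proof. Part (iii) is Proposition~\ref{prop:lower}.
\end{proof}

Thus inverse polynomial precision in $\bal$ is both sufficient and necessary. We do not determine the exact threshold, which lies between the orders $n^{-2}$ and $\sqrt{(\log n)/n}$. Nor have we tried to optimise the time spent between oracle calls.

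\section{Cutting Planes for Skew Bisubmodular Functions}
Let $f$ be $\bal$-bisubmodular. Put $\rho_{i^+}:=\al_i$ and $\rho_{i^-}:=1/\al_i$, and for a literal $a$ and a consistent set $X$ let
$$t_a(X):=\begin{cases}1&\text{if }a\in X,\\-\rho_a&\text{if }\bar a\in X,\\0&\text{otherwise.}\end{cases}$$
We adjoin two symbols to $L$, writing $\LL:=L\cup\{\top,\bot\}$, and set $t_\top:=1$ and $t_\bot:=0$. Likewise, every vector $z\in\RR^L$ is extended by $z_\top:=1$ and $z_\bot:=0$.

The only property of $f$ that the algorithms use is the following greedy inequality. It is due to Edmonds \cite{Edmonds} in the submodular case and is implicit in \cite{FTY,HK} in the skew case. We include a short proof.

\begin{lemma}\label{lem:chain}
Let $\{a_1,\dots,a_n\}$ be a consistent set of $n$ literals, let $a_0:=\top$ and $a_{n+1}:=\bot$, and let $S_j:=\{a_1,\dots,a_j\}$ for $0\le j\le n$. Every consistent $X$ satisfies
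\begin{equation}\label{eq:greedy}
\sum_{j=0}^n\bigl(t_{a_j}(X)-t_{a_{j+1}}(X)\bigr)f(S_j)\le f(X).
\end{equation}
\end{lemma}
\begin{proof}
The right-hand side minus the left-hand side is
$$f'(X):=f(X)-f(\emptyset)-\sum_{j=1}^n\bigl(f(S_j)-f(S_{j-1})\bigr)t_{a_j}(X).$$
Each $t_a$ satisfies \eqref{eq:sub} and \eqref{eq:mon} with equality, so $f'$ is $\bal$-bisubmodular. Also $f'(S_j)=0$ for all $j$.

We show by induction on $j$ that some minimiser of $f'$ contains $S_j$. Let $X\supseteq S_{j-1}$ be a minimiser, and put $a:=a_j$ and $Y:=X\setminus\{a,\bar a\}$. By \eqref{eq:sub} we have $\partial_af'(Y)\le\partial_af'(S_{j-1})=0$, and then $\partial_{\bar a}f'(Y)\ge0$ by \eqref{eq:mon}. Hence
$$f'(Y\cup\{a\})\le f'(Y)\le f'(Y\cup\{\bar a\}).$$
One of these three sets is $X$, so $Y\cup\{a\}\supseteq S_j$ is a minimiser. For $j=n$ we find that $S_n$ minimises $f'$, and so $f'\ge0$.
\end{proof}

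The lemma exhibits the Lov\'asz extension of $f$ on $\prod_i[-\al_i,1]$ as the maximum of its affine pieces, so this extension is convex. Conversely, its convexity within the orthants gives \eqref{eq:sub}, and its convexity in the coordinate directions gives \eqref{eq:mon}.

For the rest of this section we fix a minimiser $X^*$ of $f$ and write
$$t_a:=t_a(X^*),\qquad w(X):=f(X)-f(X^*)\ge0.$$
The coefficients in \eqref{eq:greedy} sum to $1$, and therefore
\begin{equation}\label{eq:key}
\sum_{j=0}^n(t_{a_j}-t_{a_{j+1}})\,w(S_j)\le0.
\end{equation}

\subsection{Query Points and Cuts}\label{sec:geom}
We measure progress as in the method of inscribed ellipsoids of Tarasov, Khachiyan and Erlikh \cite{TKE}. Let $\|\cdot\|$ be the Euclidean norm on $\RR^d$ and $B$ its unit ball. For a compact convex set $K$, let $V(K)$ be the largest value of $\det A$ over all ellipsoids $c+AB\subseteq K$ with $A$ symmetric and positive definite, and let $V(K):=0$ if there are none. The next lemma is a variant of the estimates in \cite{Khachiyan,TKE}.

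\begin{lemma}\label{lem:ell}
Suppose that $B\subseteq K$ and $V(K)\le1.01$. Then $K\subseteq5dB$, and for all $y,g\in\RR^d$ with $\|y\|\le\frac14$ and $g\ne0$ one has
$$V(\{z\in K\mid g\cdot z\le g\cdot y\})\le0.98\,V(K).$$
\end{lemma}
\begin{proof}
Let $c+AB\subseteq K$, and let $H(v):=\max_{z\in K}v\cdot z$. Then $H(v)\ge\|v\|$ and $H(v)-c\cdot v\ge\|Av\|$. So $H(v)-\frac12c\cdot v\ge0$ and
$$\bigl(H(v)-\tfrac12c\cdot v\bigr)^2=H(v)\bigl(H(v)-c\cdot v\bigr)+\tfrac14(c\cdot v)^2\ge v^T\bigl(A+\tfrac14cc^T\bigr)v.$$
This says that $K$ contains the ellipsoid $\frac12c+(A+\frac14cc^T)^{1/2}B$, whence
\begin{equation}\label{eq:two}
V(K)^2\ge\bigl(1+\tfrac14c^TA^{-1}c\bigr)\det A.
\end{equation}

For $z\in K$, convexity allows us to take $c=\frac1{2d}z$ and $A=(1-\frac1{2d})I$. Then $\det A\ge\frac12$, and \eqref{eq:two} gives $1+\|z\|^2/(16d^2)\le2\cdot1.01^2$. Thus $\|z\|\le5d$.

Now let $\|g\|=1$ and let $c+AB\subseteq K$ lie in the half-space $g\cdot z\le g\cdot y$, so that $g\cdot c+\|Ag\|\le\frac14$. Suppose first that $A$ has an eigenvalue at most $\frac12$. The set $K$ contains $\frac12c+\frac12(I+A)B$. We have $(\frac{1+\la}2)^2\ge\la$ for all $\la>0$ and $(\frac{1+\la}2)^2\ge\frac98\la$ for $0<\la\le\frac12$, so $V(K)^2\ge\frac98\det A$.

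Otherwise $\|Ag\|>\frac12$, and so $-g\cdot c\ge\frac12\|Ag\|$. The Cauchy--Schwarz inequality gives
$$c^TA^{-1}c\ge\frac{(g\cdot c)^2}{g^TAg}\ge\frac{\|Ag\|}4\ge\frac18,$$
and \eqref{eq:two} yields $V(K)^2\ge\frac{33}{32}\det A$. In both cases $\det A\le\frac{32}{33}\cdot1.01\,V(K)\le0.98\,V(K)$.
\end{proof}

We use the freedom in $y$ to keep away from a given family of hyperplanes. The choice of signs in the following proof is an algorithmic form of the lemma in Bang's solution of the plank problem \cite{Bang}.

\begin{lemma}\label{lem:query}
Let $K\subseteq\RR^d$ be a full-dimensional polytope given by rational inequalities, let $\psi_1,\dots,\psi_m$ be rational affine functions, and let $N_1,\dots,N_m$ be positive integers with $\sum_j1/N_j\le1$. In time polynomial in the length of the input and in $\max_jN_j$ one can find a rational $x\in K$ such that
\begin{enumerate}
\item[(i)] $|\psi_j(x)|\ge\frac1{100dN_j}\max_{z\in K}|\psi_j(z)|$ for all $j$, and
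\item[(ii)] $V(\{z\in K\mid g\cdot z\le g\cdot x\})\le0.98\,V(K)$ for all $g\ne0$.
\end{enumerate}
\end{lemma}
\begin{proof}
One can compute in polynomial time rational $c$ and $A$ with $c+AB\subseteq K$ and $V(K)\le1.01\,|\det A|$; this amounts to solving a convex programme to fixed accuracy, see \cite{GLS,KT}. Both conclusions are invariant under affine changes of coordinates, so we may assume the hypotheses of Lemma~\ref{lem:ell}. Constant functions satisfy (i) and can be discarded. Rescale the others by rational factors so that $\psi_j(z)=b_j+v_j\cdot z$ with $\frac12\le\|v_j\|\le1$.

Let $\theta_j:=1/(4N_j)$. For signs $\sigma_j\in\{-1,1\}$ put
$$x:=\sum_j\sigma_j\theta_jv_j,\qquad Q:=\|x\|^2+2\sum_j\sigma_j\theta_jb_j.$$
Every such $x$ has $\|x\|\le\frac14$, so it lies in $K$ and satisfies (ii). Start with arbitrary signs, and reverse $\sigma_j$ whenever $|\psi_j(x)|<\frac12\theta_j\|v_j\|^2$. This increases $Q$ by
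$$4\theta_j\bigl(\theta_j\|v_j\|^2-\sigma_j\psi_j(x)\bigr)\ge\tfrac12\theta_j^2.$$
A sign $\sigma_j$ can be reversed only if $|b_j|\le1$, so the total increase of $Q$ is at most $\frac1{16}+4\sum_j\theta_j\le2$. Hence the process stops after at most $64\max_jN_j^2$ reversals. At that point $|\psi_j(x)|\ge\|v_j\|/(16N_j)$ for all $j$. As $K\subseteq5dB$, we get
$$\max_K|\psi_j|\le|\psi_j(x)|+\bigl(5d+\tfrac14\bigr)\|v_j\|\le100dN_j\,|\psi_j(x)|,$$
which is (i).
\end{proof}

Each of our algorithms has a target $z^*\in\RR^d$, which it does not know. We write $C(r):=z^*+[-r,r]^d$. The next lemma keeps the values of $f$ out of the description of $K$.

\begin{lemma}\label{lem:round}
Let $R$ and $1/\eps$ be positive integers, and let $x,z^*\in[-R,R]^d$. Let $F$ be an affine function with gradient $g\ne0$ such that $F(z)\le F(x)$ for all $z\in C(3\eps)$. Put $M:=2dR/\eps$, and obtain the integer vector $h$ by rounding each entry of $Mg/\|g\|_1$ towards zero. Then $h\ne0$, and all $z\in C(\eps)$ satisfy
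\begin{equation}\label{eq:cut}
h\cdot z\le\lfloor h\cdot x\rfloor.
\end{equation}
\end{lemma}
\begin{proof}
We have $h\ne0$ because $M\ge d$. The hypothesis means that $g\cdot(x-z^*)\ge3\eps\|g\|_1$. Rounding changes each entry by less than $1$, so $h\cdot(x-z^*)\ge3\eps M-2dR=2\eps M$. Since $\|h\|_1\le M$, every $z\in C(\eps)$ has
$$h\cdot z\le h\cdot z^*+\eps M\le h\cdot x-\eps M\le h\cdot x-1,$$
and \eqref{eq:cut} follows.
\end{proof}

To {\em cut $K$ at $x$ by $F$} means to add \eqref{eq:cut} to the inequalities defining $K$. The new coefficients are integers with $O(\log(dR/\eps))$ bits. The vector $h$ is found from $g$ by binary search, using only additions, subtractions and comparisons.

As long as $C(\eps)\subseteq K\subseteq[-R,R]^d$, we have $\eps^d\le V(K)\le R^d$, the upper bound by Hadamard's inequality. A cut at a point supplied by Lemma~\ref{lem:query} multiplies $V(K)$ by at most $0.98$, and adding other inequalities does not increase it. So a process that preserves $C(\eps)\subseteq K$ makes at most
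\begin{equation}\label{eq:T}
T:=50\,d\,\lceil\log_2(R/\eps)\rceil
\end{equation}
such cuts. From now on we work in $\RR^L$ and put
$$d:=2n,\qquad N:=(2n+2)^2,\qquad\mu:=\frac1{100dN}.$$
There are at most $N/2$ unordered pairs in $\LL$, and $\mu\le\eta/2$ because $N\ge16n$.

\subsection{Approximately Known Parameters}
If the numbers $t_a$ are treated as the unknowns, then $\bal$ does not occur in \eqref{eq:key} at all. The parameters are needed for just one purpose, which is to ensure that at the query point one of the two literals of each variable has an essentially non-negative coordinate. A rough estimate is enough for this.

\begin{proposition}\label{prop:approx}
There is a deterministic strongly polynomial procedure that takes an oracle for $f:D^n\to\QQ$, a number $k\in[n]$ and multiples $\beta_1,\dots,\beta_n\in[0,1]$ of $\eta/2$, and always stops after $O(k^2n^2\log n)$ oracle calls. If $f$ is $\bal$-bisubmodular for a vector $\bal$ with at most $k$ distinct entries and with $\beta_i\le\al_i\le\beta_i+\eta$ for all $i$, then one of the evaluated points is a minimiser of $f$.
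\end{proposition}
\begin{proof}
Until the last part of the proof, assume that such a vector $\bal$ exists.

\medskip\noindent{\bf Target and scale:}
Define $z^*_a:=\max\{t_a,-1/\eta\}$ for $a\in\LL$. Let $\nu:=\mu/(9(2n+1))$. The procedure makes one {\em run} for each $\gamma\in\{1,\nu,\nu^2,\dots,\nu^{2k+1}\}$, with
$$\eps:=\mu\gamma/9,\qquad R:=1+1/\eta.$$
Note that $\eps\le\eta/18$ and $6\eps<\gamma$. For at least one of these values of $\gamma$,
\begin{equation}\label{eq:gap}
|z^*_a-z^*_b|<\gamma\quad\text{implies}\quad|z^*_a-z^*_b|\le\eps\qquad(a,b\in\LL).
\end{equation}
Indeed, the numbers $z^*_a$ take at most $2k+2$ values, so there are at most $2k+1$ differences between consecutive values. One of the $2k+2$ disjoint intervals $[\nu\gamma,\gamma)$ contains none of them. For this $\gamma$, any distance $|z^*_a-z^*_b|<\gamma$ is a sum of at most $2n+1$ differences smaller than $\nu\gamma$, and $(2n+1)\nu\gamma=\eps$. We now describe a run, and analyse it under the assumption \eqref{eq:gap}.

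\medskip\noindent{\bf Construction:}
Initially $K$ is defined by
\begin{equation}\label{eq:K0}
-R\le z_a\le1+\eps\quad(a\in L),\qquad z_{i^+}+\beta_iz_{i^-}\ge-2\eta\quad(i\in[n]).
\end{equation}
The number $z^*_{i^+}+\beta_iz^*_{i^-}$ is at least $1-\beta_i/\al_i\ge0$ if $i^+\in X^*$, equals $\beta_i-\al_i\ge-\eta$ if $i^-\in X^*$, and is $0$ otherwise. Hence $C(\eps)\subseteq K$, and we shall see that this inclusion is preserved. All indices $i$ are initially unmarked. The run repeats the following steps.

\smallskip\noindent{\em Step 1.} Using linear programming, apply the following rules until neither applies.
\begin{itemize}
\item If $i$ is unmarked and $\max_Kz_{i^+}<1$, mark $i$ and add the inequality $z_{i^-}\ge-\eps$.
\item If $a,b\in\LL$ and $3\eps<\max_K|z_a-z_b|<\gamma$, add the inequalities $|z_a-z_b|\le3\eps$.
\end{itemize}
When $i$ is marked we have $i^+\notin X^*$, and so $z^*_{i^-}=t_{i^-}\in\{0,1\}$. Thus the first rule preserves $C(\eps)\subseteq K$. The second does so by \eqref{eq:gap}.

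Now write $a\sim b$ if $\max_K|z_a-z_b|\le3\eps$. For all other pairs this maximum is at least $\gamma>6\eps$, so $\sim$ is an equivalence relation on $\LL$. Clearly $\top\not\sim\bot$.

\smallskip\noindent{\em Step 2.} Apply Lemma~\ref{lem:query} to the functions $z_{i^+}$ for unmarked $i$, each with $N_j=2n$, and to the functions $z_a-z_b$ for unordered pairs $a\not\sim b$, each with $N_j=N$. This gives $x\in K$ with
\begin{equation}\label{eq:margin}
|x_{i^+}|\ge4\eta\quad(i\text{ unmarked}),\qquad|x_a-x_b|\ge\mu\gamma=9\eps\quad(a\not\sim b).
\end{equation}

\smallskip\noindent{\em Step 3.} For each $i$, select $i^+$ if $i$ is unmarked and $x_{i^+}>0$, and select $i^-$ otherwise. Every selected literal $a$ satisfies
\begin{equation}\label{eq:sel}
x_a\ge-\eps,\qquad z^*_a=t_a,\qquad\text{and}\qquad t_a\ge0\ \text{ if }a\sim\bot.
\end{equation}
For marked $i$ this was seen in Step 1. If $a=i^+$, then $x_a\ge4\eta$ and $t_a\ge-1$. If $a=i^-$ with $i$ unmarked, then $x_{i^+}\le-4\eta$, and \eqref{eq:K0} gives $\beta_ix_a\ge2\eta$. As $0\le\beta_i\le1$ and $x_a\le2$, it follows that $x_a\ge2\eta$ and $\al_i\ge\beta_i\ge\eta$, and so $t_a\ge-1/\eta$. In both of these cases $z^*_a=t_a$, and $a\not\sim\bot$ because $x_a>3\eps$. This proves \eqref{eq:sel}.

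\smallskip\noindent{\em Step 4.} The relation $\sim$ divides the selected literals, together with $\top$ and $\bot$, into classes. Choose a representative of each class, with $\top$ and $\bot$ representing their own. Any other representative $b$ has $-\eps\le x_b\le1+\eps$, and hence $0<x_b<1$ by \eqref{eq:margin}. So the classes can be numbered $G_0,\dots,G_{r+1}$, with representatives $b_0=\top,b_1,\dots,b_{r+1}=\bot$, in decreasing order of $x_{b_l}$. For $0\le l\le r$ let
$$U_l:=(G_0\cup\dots\cup G_l)\setminus\{\top\},\qquad\la_l(z):=z_{b_l}-z_{b_{l+1}}.$$
Evaluate $f(U_0),\dots,f(U_r)$ and form the affine function
$$F(z):=\sum_{l=0}^r\la_l(z)f(U_l).$$
If $F$ is constant, end the run. Otherwise cut $K$ at $x$ by $F$ and return to Step 1.

\medskip\noindent{\bf Correctness:}
For the analysis only, list the elements of $G_0,\dots,G_{r+1}$ class by class, and within each class in non-increasing order of $t_a$. Since $t_a\le1$ for all $a$, we may put $\top$ first. By \eqref{eq:sel} we may put $\bot$ last. Apply \eqref{eq:key} to this list.

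A term in which $a_j$ and $a_{j+1}$ lie in the same class is non-negative and can be dropped. In each remaining term $a_j$ is the last element of some $G_l$ and $a_{j+1}$ is the first element of $G_{l+1}$, so $S_j=U_l$. By \eqref{eq:gap} and \eqref{eq:sel}, the values $t_a$ within a class differ by at most $\eps$, so the coefficient of this term is at least $\la_l(z^*)-2\eps$. With $W:=\sum_lw(U_l)$ we obtain
$$\sum_{l=0}^r\la_l(z^*)\,w(U_l)\le2\eps W.$$
The functions $\la_l$ sum to $1$, so $F(z)-f(X^*)=\sum_l\la_l(z)w(U_l)$ for all $z$. On $C(3\eps)$ we have $\la_l(z)\le\la_l(z^*)+6\eps$, while $\la_l(x)\ge9\eps$ by \eqref{eq:margin}. Therefore
$$F(z)-f(X^*)\le8\eps W\le9\eps W\le F(x)-f(X^*)\qquad\text{for all }z\in C(3\eps).$$
If $F$ is constant, this forces $W=0$, and every $U_l$ is a minimiser. Otherwise Lemma~\ref{lem:round} shows that the cut preserves $C(\eps)\subseteq K$. By \eqref{eq:T}, the run therefore evaluates a minimiser after at most $T$ cuts.

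\medskip\noindent{\bf Running time:}
We now drop the assumptions on $f$ and $\gamma$. A run is abandoned as soon as $K$ ceases to be full-dimensional or more than $T$ cuts are called for. This never happens in the run analysed above. Until it happens, all four steps can be carried out, since the ordering in Step 4 relies only on \eqref{eq:margin} and on the inequalities defining $K$.

There are $2k+2$ runs, each with at most $T+1=O(kn\log n)$ iterations of at most $n+1$ oracle calls. In a run, each rule of Step 1 is used at most once for each index or pair. So $K$ is always described by $O(n^2+T)$ inequalities whose coefficients have $O(k\log n)$ bits, and Steps 1 to 3 take time polynomial in $n$. The values of $f$ enter only through the gradient of $F$, whose non-zero entries are among the differences $f(U_l)-f(U_{l-1})$, and through its rounding in Lemma~\ref{lem:round}. Hence the procedure is strongly polynomial.
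\end{proof}

\subsection{Exactly Known Parameters}
The factor $k^2$ above comes from the search for a gap among the numbers $t_a$. When $\bal$ is known we can avoid this search, however many orders of magnitude its entries span. We take a $0$--$1$ vector as the target and give each difference $t_a-t_b$ a scale of its own.

\begin{proposition}\label{prop:exact}
There is a deterministic strongly polynomial algorithm which, given a rational $\bal\in(0,1]^n$ and an oracle for an $\bal$-bisubmodular function $f:D^n\to\QQ$, finds a minimiser of $f$ with $O(n^2\log n)$ oracle calls.
\end{proposition}
\begin{proof}
Let $z^*\in\{0,1\}^L$ be the characteristic vector of $X^*$, and let $\eps:=\mu/24$ and $R:=2$. For $a\in\{\top,\bot\}$ put $\rho_a:=0$ and $\bar a:=\bot$. Then all $a\in\LL$ satisfy
$$t_a=z^*_a-\rho_az^*_{\bar a}\qquad\text{and}\qquad z^*_az^*_{\bar a}=0.$$
The algorithm maintains a polytope $K\supseteq C(\eps)$, initially $[-\eps,1+\eps]^L$. It also maintains an equivalence relation $\sim$ on $\LL$, initially equality, such that $a\sim b$ implies $z^*_a=z^*_b$.

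\medskip\noindent{\bf Scales:}
Choose a representative of each class, with $\top$ and $\bot$ representing their own, and let $y_a(z)$ be the coordinate of $z$ at the representative of $a$. Thus $y_a(z^*)=z^*_a$. The affine functions
$$p_a:=y_a-\rho_ay_{\bar a}\qquad(a\in\LL)$$
satisfy $p_a(z^*)=t_a$, $p_\top=1$, $p_\bot=0$ and $p_{i^+}=-\al_ip_{i^-}$. For each unordered pair $\{a,b\}$ of distinct elements of $\LL$, named so that $\rho_a\ge\rho_b$, we have
\begin{equation}\label{eq:three}
p_a-p_b=1\cdot(y_a-y_b)+\rho_b\,(y_{\bar b}-y_{\bar a})+(\rho_a-\rho_b)(y_\bot-y_{\bar a}).
\end{equation}
The three coefficients are non-negative, and {\em no two of the three terms have opposite signs at $z^*$}. Indeed, if $z^*_{\bar a}=1$, then $z^*_a=0$ and no term is positive. If $z^*_{\bar a}=0$, the third term vanishes and the second is non-negative. The first can then be negative only if $z^*_b=1$, in which case the second vanishes too.

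Call a term $c\,(y_u-y_v)$ of \eqref{eq:three} {\em live} if $c>0$ and $u\not\sim v$. The other terms vanish identically. Let $s_{ab}=s_{ba}$ be the largest coefficient of a live term, or $0$ if there is none. Then
\begin{equation}\label{eq:lip}
|(p_a-p_b)(z)-(t_a-t_b)|\le18\,\eps\,s_{ab}\qquad\text{for all }z\in C(3\eps).
\end{equation}
If $s_{ab}>0$, let $\psi_{ab}$ be the sum of the live terms after each coefficient has been divided by $s_{ab}$ and rounded down to a multiple of $\eps$. One of the new coefficients equals $1$. Since $|y_u-y_v|\le2$ on $K$, we have
\begin{equation}\label{eq:psi}
\bigl|\psi_{ab}-(p_a-p_b)/s_{ab}\bigr|\le6\eps\qquad\text{on }K.
\end{equation}

\medskip\noindent{\bf Construction:}
The algorithm repeats the following steps.

\smallskip\noindent{\em Step 1.} Suppose that some pair has $s_{ab}>0$ and $\max_K|\psi_{ab}|<1$. Let $y_u-y_v$ be a term of $\psi_{ab}$ with coefficient $1$. There is no cancellation at $z^*\in K$, so $|z^*_u-z^*_v|<1$, that is, $z^*_u=z^*_v$. Merge the classes of $u$ and $v$ and update the functions and scales. Repeat this until there is no such pair.

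\smallskip\noindent{\em Step 2.} Apply Lemma~\ref{lem:query} to the functions $\psi_{ab}$, each with $N_j=N$. It gives $x\in K$ with $|\psi_{ab}(x)|\ge\mu=24\eps$. By \eqref{eq:psi}, all pairs satisfy
\begin{equation}\label{eq:margin2}
|p_a(x)-p_b(x)|\ge18\,\eps\,s_{ab}.
\end{equation}

\smallskip\noindent{\em Step 3.} For each $i$ select a literal $a\in\{i^+,i^-\}$ with $p_a(x)\ge0$. List the selected literals as $a_1,\dots,a_n$ in non-increasing order of $p_a(x)$. With $a_0$, $a_{n+1}$ and $S_j$ as in Lemma~\ref{lem:chain}, evaluate $f(S_0),\dots,f(S_n)$ and form
$$\la_j:=p_{a_j}-p_{a_{j+1}},\qquad F(z):=\sum_{j=0}^n\la_j(z)f(S_j).$$
If $F$ is constant, return the best of the sets $S_j$. Otherwise cut $K$ at $x$ by $F$ and go back to Step 1.

\medskip\noindent{\bf Correctness:}
Write $s_j:=s_{a_ja_{j+1}}$. We claim that $\la_j(x)\ge18\eps s_j$ for all $j$. For $j\ge1$ we have $\la_j(x)\ge0$ by construction, and \eqref{eq:margin2} applies. For $j=0$, equation \eqref{eq:three} reads
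$$\la_0=(1-y_{a_1})+\rho_{a_1}y_{\bar a_1}.$$
As $x\in[-\eps,1+\eps]^L$, each live term here is at least $-\eps s_0$ at $x$. So $\la_0(x)\ge-2\eps s_0$, and the claim again follows from \eqref{eq:margin2}.

The functions $\la_j$ sum to $1$. By \eqref{eq:key}, \eqref{eq:lip} and the claim, every $z\in C(3\eps)$ satisfies
\begin{align*}
F(z)-f(X^*)=\sum_j\la_j(z)w(S_j)&\le18\eps\sum_js_jw(S_j)\\
&\le\sum_j\la_j(x)w(S_j)=F(x)-f(X^*).
\end{align*}
So every cut preserves $C(\eps)\subseteq K$, by Lemma~\ref{lem:round}. If $F$ is constant, then $F(x)=F(z^*)\le f(X^*)$ by Lemma~\ref{lem:chain}. As $F(x)$ is a convex combination of the values $f(S_j)$, one of the sets $S_j$ is then a minimiser.

\medskip\noindent{\bf Running time:}
By \eqref{eq:T} there are $O(n\log n)$ iterations, each with $n+1$ oracle calls, and there are at most $2n$ merges in total. The inequalities defining $K$ and the functions $\psi_{ab}$ have coefficients with $O(\log n)$ bits. So the linear programmes in Step 1 and the applications of Lemma~\ref{lem:query} take time polynomial in $n$. The numbers $\al_i$ and $f(S_j)$ are used only to form the functions $\psi_{ab}$, to select and sort the literals, and to form and round the gradient of $F$. In each iteration this takes a number of arithmetic operations and comparisons polynomial in $n$, on numbers of polynomial length.
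\end{proof}

\section{A Lower Bound for Unknown Parameter Vectors}
The search in the proof of Theorem~\ref{thm:main} is over a single unknown number. We now show that nothing can replace it when each variable has its own unknown parameter. We hide a random set on which the function is small, a standard device in oracle lower bounds; see for example \cite{SF}.

\begin{proposition}\label{prop:lower}
Let $\delta\in(0,1)$ be rational. Suppose that, for every $f:D^n\to\QQ$ that is $\bal$-bisubmodular for some $\bal\in\{1-\delta,1\}^n$, a randomised algorithm that is not given $\bal$ makes at most $q$ oracle calls and returns a minimiser with probability at least $\frac12$. Then $q\ge\frac12\exp(\delta^2n/450)-2$.
\end{proposition}
\begin{proof}
Give the literals the weights $c(i^+):=2+\delta$ and $c(i^-):=2$, and extend $c$ additively to sets. Let $\kappa:=\delta/(4+\delta)$ and $\theta:=(1+\frac32\kappa)n$. For a consistent set $Z$ of $n$ literals define
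$$f_Z(X):=|X|-\max\{0,\ c(X\cap Z)-\theta\}.$$
Let $\al_i:=1-\delta$ if $i^+\in Z$, and $\al_i:=1$ if $i^-\in Z$. We check that $f_Z$ is $\bal$-bisubmodular. Condition \eqref{eq:sub} holds because the weights are positive and $u\mapsto\max\{0,u-\theta\}$ is convex. For $a\in Z$ we have $\partial_af_Z\ge1-c(a)$ and $\partial_{\bar a}f_Z=1$. So the left-hand side of \eqref{eq:mon} is at least $1-(1-\delta)(1+\delta)>0$ if $i^+\in Z$, and at least $1-1=0$ if $i^-\in Z$.

Choose $Z$ at random, independently for each $i$, taking $i^+$ with probability $2/(4+\delta)$ and $i^-$ otherwise. Then $c(a)\Pr[a\in Z]=1+\kappa$ for every literal $a$. Hence, for any fixed consistent $X$,
$$\mathbb E\,c(X\cap Z)\le\theta-\tfrac12\kappa n,\qquad\mathbb E\,c(Z)=n+\theta+\tfrac12\kappa n.$$
Both $c(X\cap Z)$ and $c(Z)$ are sums of $n$ independent random variables with values in $[0,3]$. By Hoeffding's inequality \cite{Hoeffding}, such a sum deviates from its mean by at least $u$ in a given direction with probability at most $\exp(-2u^2/(9n))$. So each of the events $c(X\cap Z)>\theta$ and $c(Z)\le n+\theta$ has probability at most
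$$p:=\exp(-\kappa^2n/18)\le\exp(-\delta^2n/450).$$
Outside the first event $f_Z(X)=|X|$, and outside the second $f_Z(Z)<0$.

Fix the random choices of the algorithm and run it on the function $X\mapsto|X|$, which is $\bal$-bisubmodular for every $\bal$. Its queries and its output form at most $q+1$ sets, which do not depend on $Z$. With probability at least $1-(q+2)p$, we have $f_Z(X)=|X|$ on all of them and also $f_Z(Z)<0$. In that event the algorithm behaves in the same way on $f_Z$ and returns a set of non-negative value, which is not a minimiser. Averaging over its random choices gives $(q+2)p\ge\frac12$.
\end{proof}

\end{document}
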